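# Approximating Two-Time-Scale POMDPs with a Fixed Number of Hidden States in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study POMDPs whose hidden state consists of a slow mode and a fast component. Within a mode, the fast component is forgotten in $\tau$ steps. The mode changes at most $\kappa$ times in discounted expectation. For a fixed number of hidden states, we approximate the optimal discounted cost to within $\epsilon\|g\|/(1-\alpha)$, where $\|g\|$ is the largest one-step cost and $\alpha$ is the discount factor. The running time is polynomial in the input length, $\tau$, $\kappa$ and $1/\epsilon$. Since $\alpha$ is written in binary, the dependence on the horizon $H=1/(1-\alpha)$ is polylogarithmic. The sensors and the visible part of the state are otherwise arbitrary. In contrast, every interpolating grid needs $\Omega(\sqrt H)$ points on some such problems with two hidden states. The algorithm computes the optimal cost, not a policy.

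## 1. Introduction

Linear programming solves a Markov Decision Process in time polynomial in the number of bits of its discount factor. For Partially Observable Markov Decision Processes (POMDPs), the standard guarantees are polynomial in the horizon $H$ at best, even when the number of states is fixed. This includes the grid algorithm of Bonet (2002). The extended version of that paper (Bonet, n.d.) ends by asking how far adaptive grids can reduce the work while keeping the guarantees.

Long horizons arise naturally when a system has two time scales. A machine has an operating condition that fluctuates quickly and a fault that appears once. A robot has a noisy position and a wheel calibration that drifts. The controller must track the fast quantity in order to learn the slow one.

The interaction between the two scales is the obstacle. Evidence of strength $\eta$ per step decides between two modes after about $\eta^{-2}$ steps. That evidence is the difference between the predictions of two filters, and cancellation can make it as small as $H^{-1/2}$. Rounding the fast beliefs to precision $1/\mathrm{polylog}\,H$ can then create false evidence or erase real evidence. Moreover, the strength of the evidence depends on the controls.

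We show that the dependence on $H$ can nevertheless be made polylogarithmic, for a fixed number of hidden states and under the two assumptions of the abstract. The algorithm uses a coarse grid for bookkeeping only, and it never rounds a belief inside a Bayesian update. It has three ingredients.

1. A polynomial in the log-odds of the modes represents the slow part of the value function.
2. An auxiliary linear program assigns a *price* to each grid cell and control. Prices bound the influence of the fast belief on the value, and every policy pays a total price that is polylogarithmic in $H$.
3. Bellman's inequality is imposed over blocks of steps, so the fast belief is neglected only once per block. These inequalities are checked on an adaptive partition of belief space, with error relative to the price.

Section 2 states the result and discusses earlier work. Section 3 develops the prices and Section 4 gives the algorithm. Section 5 treats Stochastic Shortest-Path problems, and Section 6 lists what remains open.

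## 2. Preliminaries

### 2.1 POMDPs with Two Time Scales

A state has a visible part $s\in S$ and a hidden part $(\theta,i)\in[k]\times[n]$. We call $\theta$ the *mode*. Applying a control $u\in U(s)$ produces an observed *letter* $a\in A(s,u)$. The letter determines the control used and the next visible state $sa$.

The entry of the matrix $P_a$ for two hidden states is the probability of observing $a$ and moving from the first to the second. Thus $\sum_{a\in A(s,u)}P_a$ is stochastic. Costs depend on the state and the control and lie in $[0,\|g\|]$. We write $J^*$ for the optimal discounted cost from the given initial belief. An ordinary POMDP has $|S|=1$. Preconditions can be handled by recording the support of the belief in $s$.

The input includes a decomposition $P_a=D_a+E_a$ into nonnegative matrices, where $D_a$ is block diagonal with one block $D_a^\theta$ per mode. A transition made through $E_a$ is a *switch*. The input also includes numbers $\tau$ and $\kappa$ that satisfy:

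**(F)** For every mode $\theta$ and every path of $\tau$ letters, $C=D^\theta_{a_1}\cdots D^\theta_{a_\tau}$ satisfies $C(i,j)C(i',j')\le2C(i,j')C(i',j)$ for all $i,i',j,j'$.

**(K)** For every policy and initial state, $\sum_{j\ge0}\alpha^j\Pr(\text{step }j\text{ is a switch})\le\kappa$.

Condition (F) is vacuous for $n=1$. It holds with $\tau=O(\Lambda^2)$, for any sensors, if each transition matrix inside a mode has positive entries within a factor $\Lambda$ of one another. Condition (K) holds for static modes, for irreversible mode changes, and for switching probabilities at most $\kappa/H$.

**Theorem 1.** *Fix $k$ and $n$. Given a rational POMDP that satisfies (F) and (K), a rational initial belief, and rational $\alpha<1$ and $\epsilon>0$, a deterministic algorithm computes $J^*$ to within $\epsilon\|g\|/(1-\alpha)$. Its running time is polynomial in the binary length of the input, $\tau$, $\kappa$ and $1/\epsilon$.*

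### 2.2 Grid-Based Algorithms and Other Earlier Work

Sondik's (1978) representation and the grids of Lovejoy (1991) and Bonet (2002) apply to all POMDPs. Low rank (Even-Dar, Kakade, & Mansour, 2005), filter stability (Kara & Yüksel, 2022) and observability (Golowich, Moitra, & Rohatgi, 2022) give better bounds, but not bounds polylogarithmic in $H$.

The closest recent results concern undiscounted objectives and treat the two time scales separately. Bordais and Raskin (2026) and Fijalkow et al. (2026) approximate values when the hidden state is static or evolves deterministically given the observations. Chatterjee, Lurie, Saona, and Ziliotto (2026) and Asadi, Chatterjee, and Lurie (2026) treat models in which beliefs are reset. We know of no published bound polylogarithmic in $H$ for models with both kinds of hidden state.

An *interpolating grid* replaces each belief by a random grid point with the same mean. No choice of its points can match Theorem 1. The example is the weak coin behind the memory bounds of Hellman and Cover (1970).

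**Proposition 2.** *For every square $H\ge100$ there is an instance with $k=2$, $n=\tau=1$, $\kappa=0$ and $\|g\|=1$ on which every interpolating grid with at most $\sqrt H/1000$ points has error at least $0.08H$.*

*Proof:* The two modes are equally likely. Listening shows a coin with bias $\frac12\pm\eta$ according to the mode, where $\eta=1/(10\sqrt H)$. Guessing the mode ends the interaction. Every step costs 1, except for the steps after a correct guess. The task is therefore to maximize $E[\alpha^{T+1}\mathbf 1_{\text{correct}}]$, where $T$ counts the listening steps.

The posterior $x$ is a martingale whose increments have mean absolute value $4\eta x(1-x)$ and variance at most $2\eta^2$. Hence the optimum is at most $\frac12+\sqrt{2\eta^2H}<0.65$.

On a grid $x_1,\dots,x_K$, listen until $x$ leaves $(\frac14,\frac34)$. Each step raises the expectation of $\sum_i|x-x_i|\le K$ by at least $3\eta/4$. So $ET\le H/75$, and the grid value is at least $\frac34(1-\frac1{75}-\frac1H)>0.73$. $\square$

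Several of our tools come from elsewhere:

- Smoothing the value of a slightly perturbed problem is due to Krylov (2000).
- Linear programs over polynomial value functions go back to Schweitzer and Seidmann (1985).
- Multi-step inequalities are standard for the joint spectral radius (Ahmadi, Jungers, Parrilo, & Roozbehani, 2014).
- Entropy serves as a potential for static modes in Chatterjee et al. (2020).
- Theorem 6 is in the spirit of Solan's (2003) horizon-free perturbation bounds for finite state spaces.
- Section 4.2 combines incremental pruning (Cassandra, Littman, & Zhang, 1997) with a form of the extent coresets of Agarwal, Har-Peled, and Varadarajan (2004).

### 2.3 Normalization

Assume $\alpha>0$, $\|g\|>0$ and $\epsilon\le\frac12$. Let the integer $Q$ exceed the input length, $\tau$, $\kappa$, $1/\epsilon$ and a large constant depending on $k,n$. Put
$$\beta=2^{-Q},\qquad \nu=\beta^2,\qquad \omega=\tau(2Q+2),\qquad L=2\omega .$$
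We write $X\lesssim Y$ for $X\le Q^cY$. The exponent $c$ and the constants in $O(\cdot)$ depend only on $k,n$. Since $Q$ is large, each such $Q^c$ is far below $1/\beta$.

We modify the model in three ways.

1. Multiply all matrices by $\alpha$, so that discounting becomes killing. Replace costs by the rewards $r=(1-\alpha)(1-g/\|g\|)$. The optimal reward is then $1-(1-\alpha)J^*/\|g\|$.
2. Mix the initial belief with the uniform one at weight $\beta$, and call the result $b_0$. Add an initial visible state $s_0$ with two controls of reward zero: *wait* stays at $s_0$, and *start* enters the original problem. Each kills with probability $\beta$, and otherwise keeps the mode and redraws $i$ from $b_0(\cdot\mid\theta)$.
3. With probability $\nu$, replace each surviving transition by a uniformly random letter and hidden state. Count this as a switch.

We write $M_a=D_a+E_a$ for the new matrices and $V$ for the new optimal reward, which differs from the old one by $O(\beta)$. Condition (F) still holds. The expected number of switches is at most $2\kappa+1$, and we rename this bound $\kappa$. Every step kills with probability at least $\beta$, and its reward is at most its killing probability.

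Beliefs are unnormalized nonnegative row vectors, and $|b|$ is the $\ell_1$ norm. For a suitable constant $c_0$, both $b_0$ and all the vectors $bM_a$ are *regular*: each entry is at least $2^{-c_0Q}$ times the sum of the entries. The vector $y(b)\in\mathbb R^k$ lists the masses of the modes. For $y\in\mathbb R^k$, the vector $y\circ b$ is $b$ with block $\theta$ multiplied by $y_\theta$.

A *plan* is a deterministic policy, viewed as a tree of histories. From a root vector $b$, the node $h=a_1\cdots a_j$ has visible state $s_h$, control $u_h$, belief $b(h)=bM_{a_1}\cdots M_{a_j}$ and mode masses $y(h)$. Its *switching mass* is $\mathrm{sw}(h)=\sum_a|b(h)E_a|$.

## 3. Basic Mathematical Results

### 3.1 A Smooth Upper Bound

**Lemma 3.** *There is a function $W(s,b)$ with the following properties.*

(i) *$W(s,\cdot)$ is nonnegative, nondecreasing, positively homogeneous, convex and 3-Lipschitz. Also $W(s,b)\le V(s,b)+3\epsilon|b|$.*

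(ii) *$W(s,b)\ge b\cdot r(s,u)+\sum_{a\in A(s,u)}W(sa,bM_a)$ for every $u\in U(s)$.*

(iii) *On $[-4,4]^k$, the map $t\mapsto W(s,e^t\circ b)$ is within $\nu|b|$ of a polynomial of degree $d\lesssim1$.*

*Proof:* Let $\chi$ be a small constant times $\epsilon/\kappa$. Let $V^+$ be the optimal reward when $E_a$ is replaced by $e^\chi E_a$. By Markov's inequality and restarting, the number $Z$ of switches satisfies $\Pr(Z\ge j\lceil2\kappa\rceil)\le2^{-j}$ under every policy. Hence $E[e^{\chi Z}-1]\le\epsilon$. Rewards are bounded by killing probabilities, so $V^+\le V+\epsilon|b|$. Also $V^+$ is a supremum of linear functions with coefficients in $[0,1+\epsilon]$.

Let the $\xi_\theta$ be independent Gaussians of mean $\chi/2$ and standard deviation $\chi/Q$, conditioned to lie in $[0,\chi]$. Put $W(s,b)=E\,V^+(s,e^\xi\circ b)$. This gives (i).

For (ii), apply Bellman's inequality for $V^+$ and use the entrywise bound
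$$(e^\xi\circ b)(D_a+e^\chi E_a)\ge e^\xi\circ(bM_a).$$

For (iii), write $W(s,e^t\circ b)$ as the integral of $V^+(s,e^\zeta\circ b)$ over $\zeta\in[-5,5]^k$ against the density of $t+\xi$. Removing the conditioning costs $O(e^{-Q^2/8})|b|$. The exponent of the Gaussian density is $\lesssim1$ in absolute value on this domain, so a Taylor polynomial of degree $\lesssim1$ approximates the density well enough. $\square$

Let $\|\cdot\|$ be the supremum norm on $\mathbb B=[-3,3]^k$. Markov's inequality for polynomials gives $\|\partial_\theta P\|\le d^2\|P\|$ in degree $d$. Let $\phi$ be a difference of two maps as in (iii), with $|b|=O(1)$. By Taylor's formula, for $t\in\mathbb B$ and $|t'-t|_\infty\le\zeta\le1/(2kd^2)$,
$$|\phi(t')-\phi(t)|\le 2kd^2\zeta\,\|\phi\|+O(\nu).\tag{1}$$
Hence there is a set $\mathcal G\subset\mathbb B$ of size $\lesssim1$, independent of $\phi$, such that
$$\|\phi\|\le2\max_{t\in\mathcal G}|\phi(t)|+O(\nu).\tag{2}$$

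### 3.2 A Grid for the Fast Component

A *profile* $p=(p_1,\dots,p_k)$ has one probability vector on $[n]$ per mode. Its update $pa$ normalizes each $p_\theta D_a^\theta$. If that vector is zero, the block is reset to the uniform vector.

Distances between nonnegative vectors are measured in Hilbert's projective metric $\log\max_{i,j}v_iv'_j/(v'_iv_j)$, taken over the common support. The distance is infinite if the supports differ, so like Bonet's metric it separates supports. For profiles we take the maximum over modes. Probability vectors at distance $\zeta$ have entries within a factor $e^\zeta$.

Nonnegative matrices do not increase this distance. A matrix as in (F) has rectangular support, and any two of its nonzero images are within $\log2$. By Birkhoff's (1957) theorem it contracts distances by the factor $\tanh(\frac14\log2)<\frac12$.

Let $\gamma$ be an inverse power of $Q$, to be fixed in Theorem 6. A *grid point* is a pair $x=(s,\tilde p)$. To obtain $xa$, compute $\tilde pa$, round each nonzero entry down to a power of $1+\gamma/(2\tau)$, and normalize. Let $\mathcal X$ consist of the points reachable from the pairs $(s,\text{uniform profile})$.

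**Lemma 4.** *Let $x=(s,\tilde p)\in\mathcal X$ and let $w$ be a path from $s$.*

(i) *The exact update $\tilde pw$ is within $\gamma$ of the profile of $xw$.*

(ii) *The nonzero entries of $\tilde p$ are at least $2^{-O(\tau Q)}$. Hence $|\mathcal X|\lesssim1$.*

(iii) *If $|w|\ge\omega$ and $p$ is within 1 of $\tilde p$, then $pw$ is within $\nu$ of $\tilde pw$.*

(iv) *If $|w|\ge\omega$ and $v\ge0$, then $vD_w^\theta$ is zero or is within $\nu$ of $(\tilde pw)_\theta$.*

*Proof:* Profiles with equal supports are reset at the same times, and their distance halves every $\tau$ steps. This gives (iii). Summing the successive rounding errors gives (i).

For (ii), consider an exact update of the uniform vector. Either it was started or reset within the last $\tau$ steps, or it is within $\log2$ of a row of a product of $\tau$ matrices. In both cases the bound holds, and (i) transfers it to $\tilde p$.

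For (iv), suppose $vD_w^\theta\ne0$. If block $\theta$ is not reset in the first $\tau$ steps, the two vectors are within $\log2$ at time $\tau$. Otherwise the support of the reset block contains that of the other vector, so it is never reset again, and the two are within $\log2$ by time $2\tau$. Contraction finishes the proof. $\square$

### 3.3 Flows

A *label* is a triple $q=(x,\rho,Y)$. Here $x\in\mathcal X$, the mode $\rho$ is a reference mode, and $Y$ is a vector of $k$ powers of two in $[2^{-c_0Q-3},4]$ with $Y_\rho=1$. Put $qa=(xa,\rho,Y)$.

If two labels have the same $x$ and $\rho$, let $\mathrm{dist}(q,q')=\min\{1,|Y-Y'|\}$. Otherwise their distance is 1. We add a point $\dagger$ at distance 1 from every label, and put $q\dagger=\dagger$. A move of distance 1 is a *jump*.

Let $\ell_\theta(a)=|\tilde p_\theta D_a^\theta|$. For a given control, let $\ell_\theta(\dagger)=1-\sum_a\ell_\theta(a)$, which is the probability of being killed or switching. The letter $a$ *separates* $\theta$ if one of $\ell_\theta(a),\ell_\rho(a)$ exceeds $1+9\gamma$ times the other. The *charge* of $(q,u)$ is
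$$e(q,u)=\sum_\theta Y_\theta\Big[\ell_\theta(\dagger)+\sum_{a\text{ separates }\theta}\big(\ell_\theta(a)+\ell_\rho(a)\big)\Big].$$
It satisfies $\beta\le e(q,u)=O(1)$. Weak evidence about the mode is not charged.

For a pair $z=(q,p)$ of a label and a profile, put $za=(qa,pa)$ and
$$f_z(t)=W\big(s,(Ye^t)\circ p\big),\qquad \Delta(z,u)=\sum_{a\in A(s,u)}\ell_\rho(a)\,\|f_{za}-f_z\|.$$
We call $z$ *close* if $p$ is within $\gamma$ of $\tilde p$.

**Lemma 5.** *Let $z$ be close, $t\in\mathbb B$ and $y=Ye^t$. Then*
$$f_z(t)\ \ge\ \sum_aW\big(sa,(y\circ p)D_a\big)\ \ge\ f_z(t)+\sum_a\ell_\rho(a)(f_{za}-f_z)(t)-O\big(e(q,u)+d^2\gamma\Delta(z,u)\big).$$

*Proof:* The first inequality follows from Lemma 3(i) and (ii). Let $v_a$ be the vector of mode masses of $(y\circ p)D_a$, and put
$$\phi_a(v)=W(sa,v\circ pa)-W(s,v\circ p).$$
The middle expression equals $\sum_aW(s,v_a\circ p)+\sum_a\phi_a(v_a)$. By subadditivity, the first sum is at least $W(s,(\sum_av_a)\circ p)\ge f_z(t)-O(e(q,u))$.

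In $v_a$, replace the coordinate of each separated mode $\theta$ by $\ell_\rho(a)y_\theta$. This changes the second sum by $O(e(q,u))$. The new vector is $\ell_\rho(a)Ye^{t'}$ for some $t'$ with $|t'-t|_\infty\le10\gamma$. The value of $\phi_a$ there is $\ell_\rho(a)(f_{za}-f_z)(t')$, and (1) applies. $\square$

A *flow of tolerance $\zeta$* consists of the following data.

- A finite set of vertices $v$, each with a label $q_v$, a control $u_v$ and a mass $m_v$.
- Weights $w(v,a)$, for the letters of $u_v$ and for $\dagger$. They sum to $m_v$ and satisfy $|w(v,a)-m_v\ell_\rho(a)|\le\zeta m_v\ell_\rho(a)$.
- A routing $\mu(v,a,v')\ge0$ with $\sum_{v'}\mu(v,a,v')=w(v,a)$ and $\sum_{v,a}\mu(v,a,v')=m_{v'}$.

Its *cost* is
$$\sum_vm_ve(q_v,u_v)+\sum_{v,a,v'}\mu(v,a,v')\,\mathrm{dist}(q_va,q_{v'}).$$
The cheapest routing solves a transport problem for a metric. Its cost therefore depends only on the difference between the arrivals at the points $q_va$ and the departures from the labels $q_v$.

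A flow defines a stationary Markov chain $(v_j,a_j)_{j\in\mathbb Z}$ in which $v_j$ has law proportional to $m$. Write $q_j$, $u_j$ and $\tilde p_j$ for the data of $v_j$. We attach an exact filter to this chain. Let $j'$ be the later of $j-\omega$ and the last time up to $j$ that was entered by a jump. Put
$$p_j=\tilde p_{j'}a_{j'}\cdots a_{j-1},\qquad z_j=(q_j,p_j).$$
By Lemma 4, $z_j$ is close. Unless step $j$ is a jump, $p_{j+1}$ is within $\nu$ of $p_ja_j$.

We compare $f_z$ with a small family of reference functions. Let $\delta$ be a small constant times $1/(\omega d^2)$, and require $\gamma\le\delta$. Two labels are in the same *class* if they have the same $s$, the same $Y$, the same supports, and the same values $\lfloor\delta^{-1}\log\tilde p_\theta(i)\rfloor$. The number of classes is $\lesssim1$, with a bound that does not depend on $\gamma$.

For a class $\lambda$, let $\underline f_\lambda(t)$ be the infimum of $W(s,(Ye^t)\circ p)$ over the profiles $p$ within $\delta$ of the profile of a label in $\lambda$. For a close $z$ whose label is in $\lambda$, the *gap* is $G(z)=\|f_z-\underline f_\lambda\|$.

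The next theorem is the main structural result. Along any flow, the exact fast belief affects the value by little more than the cost of the flow.

**Theorem 6.** *One can choose $\gamma$ with $1/\gamma\lesssim1$ so that every flow of tolerance $9\gamma$ satisfies*
$$\Big(\sum_vm_v\Big)\,E\big[G(z_0)+\Delta(z_0,u_0)\big]\ \lesssim\ \text{cost of the flow}.$$

*Proof:* Put $C_j=e(q_j,u_j)+\mathrm{dist}(q_ja_j,q_{j+1})$, $\bar C=EC_0$ and $\bar\Delta=E\Delta(z_0,u_0)$. Let $E_0$ denote expectation given the chain up to $v_0$. No constant in this proof depends on $\gamma$. Terms of order $\nu$ are absorbed because $C_j\ge\beta$.

*Step 1: one move.* All the $f_z$ are $O(1)$ on $\mathbb B$, and $\|f_{z_1}-f_{z_0a_0}\|=O(C_0)$ when $a_0\ne\dagger$. The law of $a_0$ is within relative error $9\gamma$ of $\ell_\rho$. With Lemma 5 this gives
$$E\|f_{z_1}-f_{z_0}\|\lesssim\bar\Delta+\bar C,\qquad\bar\Delta\lesssim E\|f_{z_1}-f_{z_0}\|+\bar C,\tag{3}$$
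$$E_0\big[f_{z_1}(t)-f_{z_0}(t)\big]\lesssim E_0C_0+\gamma\Delta(z_0,u_0)\qquad(t\in\mathbb B).\tag{4}$$

*Step 2: the gap.* We claim that
$$G(z_0)\lesssim E_0\Big[\|f_{z_\omega}-f_{z_0}\|+\sum_{j<\omega}C_j\Big].\tag{5}$$
Let $s$ and $Y$ be the data of $q_0$. Fix $t\in\mathbb B$, put $y=Ye^t$, and let $p^*$ be within $3\delta$ of $\tilde p_0$. Start the POMDP at $y\circ p^*$ and use the routing as a randomized policy: after the letter $a$ at $v$, move to $v'$ with probability $\mu(v,a,v')/w(v,a)$.

Let $\varpi$ range over the paths of the chain of length $\omega$ that have no jump, and let $P(\varpi)>0$ be their probabilities given $v_0$. Call $\theta$ *disturbed* on $\varpi$ if a letter of $\varpi$ separates $\theta$ or if $Y_\theta$ changes along $\varpi$. Define $v_\theta(\varpi)$ to be zero if $\theta$ is disturbed. Otherwise it is the mass of mode $\theta$ that follows $\varpi$ without switching or being killed.

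The filter started at $p^*$ stays within $4\delta$ of the grid profiles. So for undisturbed $\theta$ we have $v_\theta(\varpi)=P(\varpi)y_\theta e^{O(\omega\delta)}$, and the same holds for prefixes. We also have
$$\sum_\theta\Big(y_\theta-\sum_\varpi v_\theta(\varpi)\Big)+\sum_\varpi P(\varpi)\sum_{\theta\text{ disturbed}}y_\theta=O\Big(E_0\sum_{j<\omega}C_j\Big).\tag{6}$$
To see this, fix $\theta$ and consider the first step at which its mass is lost or it is disturbed. Before that step, $Y_\theta$ is unchanged and the two laws agree within a constant factor. Killing, switching and separating letters are paid for by the charge, under either law. A jump or a change of $Y_\theta$ has distance at least $Y_\theta/4$.

Let $s_\varpi$ be the visible state after $\varpi$, and let $p^*_\varpi$ be the update of $p^*$. Iterating Lemma 3(ii) and dropping nonnegative terms gives
$$W(s,y\circ p^*)\ \ge\ \sum_\varpi W\big(s,v(\varpi)\circ p_0\big)+\sum_\varpi\phi_\varpi(v(\varpi)),$$
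where $\phi_\varpi(v)=W(s_\varpi,v\circ p^*_\varpi)-W(s,v\circ p_0)$. By subadditivity, the first sum is at least $f_{z_0}(t)$ minus a term bounded as in (6).

In the second sum, fill each disturbed coordinate with $P(\varpi)y_\theta$. This change is also bounded by (6). The argument of $\phi_\varpi$ becomes $P(\varpi)Ye^{t'}$ with $|t'-t|_\infty=O(\omega\delta)$. By (1), the absolute value of the term is $O(P(\varpi))$ times $\nu+\sup_{t''\in\mathbb B}|\phi_\varpi(Ye^{t''})|$.

By Lemma 4(iii), $p^*_\varpi$ is within $\nu$ of $p_\omega$. Moreover, $Y$ changes by at most $\sum_{j<\omega}C_j$ along $\varpi$. So this supremum is at most $\|f_{z_\omega}-f_{z_0}\|+O(\sum_{j<\omega}C_j)$. Taking the supremum over $t$ and $p^*$ proves (5). By stationarity and (3),
$$EG(z_0)\lesssim\bar\Delta+\bar C.\tag{7}$$

*Step 3: the variation.* Fix $t\in\mathcal G$. Put $X_j=f_{z_j}(t)$ and $I=X_1-X_0$. On a bounded interval that contains all values of $X_j$, choose $\psi$ with
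$$\psi''(X)=\sum_\lambda\frac1{|X-\underline f_\lambda(t)|+\nu}.$$
The integral of $\psi''$ is $\lesssim1$, so we may arrange that $0\le-\psi'\lesssim1$. The point $X_0$ is within $G(z_0)$ of one of the numbers $\underline f_\lambda(t)$. Therefore
$$\psi(X_1)-\psi(X_0)-\psi'(X_0)I\ \ge\ \frac{I^2}{2(G(z_0)+|I|+\nu)}.$$
Take expectations. The first two terms cancel by stationarity. By (4), the expectation of the third is $\lesssim\bar C+\gamma\bar\Delta$. The Cauchy–Schwarz inequality, (3) and (7) now give
$$(E|I|)^2\lesssim(\bar C+\gamma\bar\Delta)(\bar C+\bar\Delta).$$
Sum the square roots over $t\in\mathcal G$ and use (2) and (3). We obtain
$$\bar\Delta\le c_*\Big(\bar C+\sqrt{(\bar C+\gamma\bar\Delta)(\bar C+\bar\Delta)}\Big),$$
where $c_*\lesssim1$ does not depend on $\gamma$. For $\gamma\le1/(16c_*^2)$ this implies $\bar\Delta\lesssim\bar C$, and (7) completes the proof. $\square$

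### 3.4 Prices

Let $c(q,u)$ be the least cost of a flow of tolerance $3\gamma$ that has one vertex for each label and control, and has mass at least 1 at $(q,u)$. This is a linear program of polynomial size. Routing everything back to $(q,u)$ shows that $e(q,u)\le c(q,u)=O(1)$.

A label *fits* $b$ within a factor $K$ if $y_\theta(b)/(y_\rho(b)Y_\theta)\in[1/K,K]$ for all $\theta$. A *labelled plan* has a control and a label at every node, leaves included. Its grid points obey $x_{ha}=x_ha$, and each $q_h$ fits $b(h)$ within a factor 8. The *price* of a node is
$$\pi(h)=|b(h)|\,c(q_h,u_h)+\mathrm{sw}(h)+\sum_a|b(ha)|\,\mathrm{dist}(q_ha,q_{ha}).$$
The last sum is omitted at leaves.

A plan from $(s_0,b_0)$ has *standard labels*, defined as follows. The grid point starts at $s_0$ with the uniform profile. To *set* $Y_\theta$ is to choose a power of two within a factor $\sqrt2$ of $y_\theta/y_\rho$. At the root, and whenever some $y_\theta$ exceeds $2y_\rho$, make $\rho$ a heaviest mode and set every $Y_\theta$. At other nodes, set $Y_\theta$ only if $y_\theta/y_\rho\notin[Y_\theta/2,2Y_\theta]$. These labels fit within a factor 2.

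**Lemma 7.** *Every infinite plan from $(s_0,b_0)$ with standard labels has total price $\lesssim1$.*

*Proof:* All sums converge, because the total mass of the nodes is at most $1/\beta$. Also $\sum_h\mathrm{sw}(h)\le\kappa$.

*An entropy bound.* Fix modes $\theta\ne\rho$ and let
$$\mathcal H(y)=y_\theta\log\frac{y_\theta+y_\rho}{y_\theta}+y_\rho\log\frac{y_\theta+y_\rho}{y_\rho}.$$
This function is concave and homogeneous. At regular vectors, its partial derivatives lie in $[0,O(Q)]$.

Mark any set of nodes that contains the root. For each other marked node $h'$, let $h$ be its nearest marked proper ancestor, and consider
$$\nabla\mathcal H(y(h))\cdot y(h')-\mathcal H(y(h'))\ \ge\ 0.$$
A mode gains mass only through switches. So the sum of these terms telescopes to at most $1+O(Q\kappa)$.

Each term is a mass times a binary relative entropy, and $\mathrm{KL}(v\|v')\ge(v-v')^2/(2\max\{v,v'\})$. Put $\Psi(v,v')=(v-v')^2/(v+v')$ and $\varrho_h=y_\theta(h)/y_\rho(h)$. It follows that
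$$\sum_{h':\ \varrho_h\le2}\Psi\big(y_\theta(h'),\ \varrho_h\,y_\rho(h')\big)\lesssim1.\tag{8}$$

*Changes of label.* Mark the nodes at which the reference mode changes. If it changes from $\rho$ to $\theta$ at $h'$, then $\varrho_h\le1$ and $\varrho_{h'}>2$. The term in (8) is then $\Omega(|b(h')|)$.

Next mark the nodes at which $Y_\theta$ is set with reference mode $\rho$. If $Y_\theta$ changes at $h'$ while $\rho$ does not, then $\varrho_h$ and $\varrho_{h'}$ differ by a factor of at least $\sqrt2$. The term in (8) is then $\Omega(|b(h')|)$ times the change in $Y_\theta$. Hence the distance terms in the prices sum to $\lesssim1$.

*Charges.* Nodes of depth less than $\omega$ have total mass at most $\omega$, so we ignore them. For the other nodes, let $b^\circ(h)$ be the part of $b(h)$ that has not switched in the last $\omega$ steps. Put $b'(h)=b(h)-b^\circ(h)$. Then $\sum_h|b'(h)|\le\omega\kappa$. By Lemma 4, every nonzero block of $b^\circ(h)$ is within $2\gamma$ of the grid profile.

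We have $|b(h)|Y_\theta=O(y_\theta(h))$. The terms $y_\theta(h)\ell_\theta(\dagger)$ are bounded by a constant times the mass that is killed or switches at $h$, plus $|b'(h)|$. They therefore sum to $\lesssim1$.

For the separation terms, use (8) with all nodes marked. At $h'=ha$, the two arguments of $\Psi$ are $y_\theta(h)\ell_\theta(a)$ and $y_\theta(h)\ell_\rho(a)$, up to factors $e^{\pm2\gamma}$ and additive errors. These errors sum over $a$ to $O(|b'(h)|+\mathrm{sw}(h))$. The function $\Psi$ is Lipschitz. So, up to these errors, a separating letter contributes $\Omega(\gamma^2)\,y_\theta(h)(\ell_\theta(a)+\ell_\rho(a))$ to (8). Thus $\sum_h|b(h)|e(q_h,u_h)\lesssim1$.

*The flow of the plan.* Give $h$ the mass $m(h)=|b^\circ_\rho(h)|$ and the weights $w(h,a)=|b^\circ_\rho(h)D_a^\rho|$, where $\rho$ is its reference mode. Assign the remaining mass to $\dagger$. These weights have tolerance $3\gamma$.

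Route as much of $w(h,a)$ as possible to $ha$, and route the rest arbitrarily. The rest consists of mass at depth $\omega$, mass that is killed or switches, mass accounted for by $b'$, and mass at changes of reference mode. Its total is $\lesssim1$.

Merging the nodes that have the same label and control gives a flow of cost $\lesssim1$. Rescaling this flow shows that $c(q,u)$ times its mass at $(q,u)$ is $\lesssim1$. Sum over the polynomially many pairs $(q,u)$, and use $|b(h)|=O(m(h)+|b'(h)|)$. $\square$

Given a polynomial $P_q$ of degree $d$ for each label $q$, define
$$F_q(y)=y_\rho\,P_q(t),\qquad t_\theta=\log\frac{y_\theta}{y_\rho Y_\theta}.$$
We identify $F=(F_q)$ with its vector of coefficients, which has dimension $\lesssim1$. The function $F_q$ does not depend on the exact fast belief.

**Lemma 8.** *There are $c_1\lesssim1$ and $F^*$, with coefficients at most $2^{Q^{O(1)}}$ in absolute value, such that every labelled plan of depth $L$, from any root vector, satisfies*
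$$\sum_{\text{leaves }h}\Big(\big|W(s_h,b(h))-F^*_{q_h}(y(h))\big|+W(s_h,b(h))-\sum_aW(s_ha,b(h)M_a)\Big)\le\frac{c_1}2\sum_h\pi(h).$$

*Proof:* For each label $q$, choose a close pair $z_q=(q,p)$ that minimizes $G$ up to $\nu$. Let $P_q^*$ be the polynomial that approximates $f_{z_q}$. It is bounded on $\mathbb B$, which bounds its coefficients. Every close $z$ with label $q$ satisfies
$$\|f_z-P_q^*\|\le2G(z)+O(\nu).\tag{9}$$

Let $b$ be the root vector and $\Pi$ the total price. Now put $b^\circ(h)=bD_h$. At each depth, $\sum_h|b(h)-b^\circ(h)|\le\Pi$. For a leaf $h$, let $p(h)$ be the exact update, along the last $\omega$ letters, of the grid profile at depth $\omega$. Put $z(h)=(q_h,p(h))$. By Lemma 4(iv),
$$\sum_{\text{leaves}}|b(h)-y(h)\circ p(h)|=O(\Pi).\tag{10}$$

We embed the plan in a cheap flow. Give the nodes of depths $\omega,\dots,L$ the masses $m(h)$ and weights $w(h,a)$ of the previous proof, computed from the present $b^\circ$. For each such node, take $2m(h)$ times an optimal flow for $c(q_h,u_h)$. The sum of these flows has cost at most $2\Pi$.

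Its mass at $(q,u)$ is at least twice the total mass of the nodes with that label and control. Split these nodes off as separate vertices, with their own weights. The remaining vertex has tolerance $9\gamma$, and the arrivals and departures at each label are unchanged.

Whenever $h\to ha$ is an edge of the plan that is not a jump, we have $w(h,a)=m(ha)$. Route all of this weight to $ha$, at total cost at most $\Pi$. By the triangle inequality, the remaining mass can be routed at a cost at most $\Pi$ more than that of the original routing. The new flow has cost $O(\Pi)$.

Suppose the last $\omega$ edges leading to a leaf $h$ contain no jump. Then the chain can reach $h$ only along these edges, and its attached filter there is $p(h)$. The other leaves have total mass at most $\Pi$, and $G$ and $\Delta$ are $O(1)$. Since $|b(h)|=O(m(h)+|b(h)-b^\circ(h)|)$, Theorem 6 gives
$$\sum_{\text{leaves}}|b(h)|\big(G(z(h))+\Delta(z(h),u_h)\big)\lesssim\Pi.\tag{11}$$

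By (10), we may replace $b(h)$ by $y(h)\circ p(h)$ in each occurrence of $W$ in the statement. Then $W$ equals $y_\rho(h)f_{z(h)}(t)$ for some $t\in\mathbb B$. The absolute values are bounded by (9) and (11). The remaining terms are bounded by Lemma 5, (11) and $e\le c$. $\square$

## 4. A Polynomial-Time Algorithm

### 4.1 The Linear Program

Let $c_2\lesssim1$ be the bound in Lemma 7. Choose $N\lesssim1$ with $N>L$ and $N\ge4c_1c_2(L+1)/\epsilon$, taking $c_1,c_2\ge1$. Put $T=L+N$.

A *block* is a labelled plan of depth $T$ together with its root vector. Its first $L$ steps serve only to produce a realistic fast belief. Write $\Pi_j$ for its total price at depth $j$, and put $\Gamma_j=\Pi_{j-L}+\dots+\Pi_j$. Define
$$R_F=\sum_{L\le|h|<T}b(h)\cdot r(s_h,u_h)+\sum_{|h|=T}F_{q_h}(y(h))-\sum_{|h|=L}F_{q_h}(y(h)),$$
$$C=c_1(\Gamma_L+\Gamma_T)+\frac1N\sum_{j=0}^T\Pi_j .$$
Call $F$ *sound* if $R_F\le2C$ for every block whose root is regular and whose labels fit within a factor 2.

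Let $q_j$ and $y_j$ be the standard label and the mode masses after $j$ steps of waiting at $s_0$. The objective is
$$\Phi(F)=\frac1N\sum_{j=L}^{T-1}F_{q_j}(y_j).$$

**Lemma 9.** *Put $K=c_1(L+1)N$.*

(i) *Every sound $F$ has $\Phi(F)\ge V(s_0,b_0)-3\epsilon$.*

(ii) *$\Phi(F^*)\le V(s_0,b_0)+4\epsilon$, and $-KC/2\le R_{F^*}\le C/2$ for every block.*

*Proof:* (i) Wait for $T$ steps and then follow an optimal policy for $(s_0,b_0)$. This plan earns at least $V(s_0,b_0)-O(T\beta)\ge V(s_0,b_0)-\epsilon$. Give it standard labels.

Fix $j\in[L,T)$ and add the inequalities $R_F\le2C$ for all blocks rooted at the depths $j-L,\ j-L+N,\dots$. The $F$ terms telescope, and the last one tends to zero with the mass. So the reward of the plan is at most $F_{q_j}(y_j)+2\sum C$.

Now average over $j$. Each depth occurs in at most $2(L+1)$ of the windows $\Gamma$, and at no more than $2N$ positions within blocks. By Lemma 7, the average of $\sum C$ is at most $(2c_1(L+1)+2)c_2/N\le\epsilon$.

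(ii) With $W$ in place of $F$, the expression $R$ is nonpositive by Lemma 3(ii). Lemma 8, applied to the windows that end at depths $L$ and $T$, gives $R_{F^*}\le C/2$. Applying it to all windows gives
$$R_{F^*}\ge-\frac{c_1}2\sum_{j=L}^T\Gamma_j\ge-KC/2.$$
Along the waiting path, $W$ does not increase. Lemmas 7 and 8 therefore give $\Phi(F^*)\le W(s_0,b_0)+\epsilon$, and Lemma 3(i) finishes the proof. $\square$

### 4.2 Separation by an Adaptive Grid

The number $C$ can be exponentially small, so checking the blocks to a fixed absolute accuracy would not suffice. We need an error that scales with the differences between plans at each belief.

We use the following result (Basu, Pollack, & Roy, 2006). For rational polynomials in a fixed number of variables, the number of realizable sign conditions is polynomial in the number and degree of the polynomials. In polynomial time, one can compute an algebraic point in each of them and evaluate the signs of other polynomials there.

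**Lemma 10.** *Consider a finite family of rational polynomials on a box in $\mathbb R^{kn}$, with degrees and bit sizes $\lesssim1$, and let $1/\zeta\lesssim1$. Let $\mathrm{spr}(b)$ be the maximum minus the minimum of the family at $b$. In polynomial time one can select a subfamily of size $\lesssim1$ whose maximum and minimum at every $b$ in the box are within $\zeta\,\mathrm{spr}(b)+\nu$ of those of the family. The size bound does not depend on the size of the family.*

*Proof:* Subtract one member from all the others. Among the differences, choose a basis $\phi_1,\dots,\phi_D$ of their span in which every difference has coefficients in $[-2,2]$. Such a barycentric spanner (Awerbuch & Kleinberg, 2008) is found by repeated exchanges, each of which doubles a determinant. We have $D\lesssim1$ and $|\phi_i(b)|\le\mathrm{spr}(b)$.

Put $\zeta'=\zeta/(4D)$ and $\nu'=\nu/(8D)$. Compare each $\phi_i$ with the thresholds $\pm\nu'(1+\zeta')^l$, for the $\lesssim1$ values of $l\ge0$ needed to cover its range. Compute a point in each resulting cell of the box. Keep a maximizing and a minimizing member at each of these points.

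If $b$ and $b'$ lie in the same cell, then $|\phi_i(b)-\phi_i(b')|\le\zeta'\mathrm{spr}(b)+2\nu'$. Every difference therefore changes by at most $(\zeta\,\mathrm{spr}(b)+\nu)/2$ between $b$ and $b'$. This proves the claim. $\square$

**Lemma 11.** *Given a rational $F$ of bit size $\lesssim1$, one can in polynomial time either certify that $F$ is sound, or return a linear inequality that $F$ violates. Every inequality returned holds on a fixed ball of radius $2^{-Q^{O(1)}}$ around $F^*$.*

*Proof:* *Boxes.* Choose $\eta$ with $1/\eta\lesssim1$ and $(1+\eta)^{T+1}\le1.1$. Take a logarithmic net of $\lesssim1$ probability vectors such that each regular vector is, after scaling, entrywise within a factor $1+\eta$ of a net point. For a net point $z$, let $B_j(z)$ be the box of vectors entrywise within a factor $(1+\eta)^{j+1}$ of $z$.

For each letter $a$, fix a net point $z_a$ and a scale $\lambda_a$ that approximate $zM_a$ in this way. Nonnegativity gives
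$$b\in B_j(z)\ \Longrightarrow\ bM_a/\lambda_a\in B_{j+1}(z_a).$$
A *position* is a triple $(j,q,z)$ in which $q$ fits $z$ within a factor 4. We consider all plans on positions. Such a plan chooses a control, and after the letter $a$ it moves to a position $(j+1,q',z_a)$ whose grid point is $xa$.

Every such plan from depth 0, with any root $b\in B_0(z)$, is a block. Conversely, up to scaling, every block in the definition of soundness arises in this way.

*Polynomials and costs.* On $B_j(z)$, replace the logarithms in $F_q$ by rational Taylor polynomials. Degree $\lesssim1$ gives error at most $\nu$ for all $F$ with the given bound on the coefficients.

A plan $\sigma$ at a position then has a polynomial payoff $p_\sigma(b)$. It is the sum of the terms of $R_F$ at the current depth and of $\sum_a\lambda_ap_{\sigma_a}(bM_a/\lambda_a)$. This recursion does not raise the degree, and bit sizes remain $\lesssim1$. The payoff is affine in $F$.

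Define a number $c_\sigma$ by the same recursion from the terms of $C$, each evaluated at the net point. At depth 0, for every $b\in B_0(z)$, it is within a factor $1.1$ of $C$, and $|p_\sigma(b)-R_F|=O(\nu)$. Also $\beta/N\le c_\sigma\lesssim1$.

*Pruning.* Build a library of plans backwards in depth. For each position and control, start with the terms of the current step and add the letters one at a time. A candidate consists of a retained partial plan, a label for the next letter, and a retained plan at the resulting position.

Group the candidates by cost, on a geometric scale of ratio $1+\zeta$. Apply Lemma 10 with accuracy $\zeta$ to each group. There are $N'\lesssim1$ stages, one for each depth and letter index. Take $\zeta=1/(200KN')$. The library has polynomial size and is built in polynomial time.

*Accuracy.* Let $\varrho$ be the maximum of $|p_\sigma(b)|/c_\sigma$ over all plans from depth 0 and all $b$ in their boxes. Fix such a pair $\sigma,b$ and a sign.

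Convert $\sigma$ into a library plan, stage by stage. At each node of the current depth, replace the current candidate by the retained member of its group that is best for this sign at the belief of that node. Over all stages, the cost changes by a factor at most $(1+\zeta)^{N'}\le1.1$.

The loss at one stage is at most $O(\nu)$ plus $\zeta$ times the sum of the spreads at these nodes, each weighted by the product of the scales $\lambda$ on its path. This weighted sum is itself the difference between the payoffs of two plans. One plan uses the maximizing member of the group at every such node, and the other uses the minimizing member. Both have cost at most $1.1c_\sigma$, so the sum is at most $2.2\varrho c_\sigma$.

We obtain a library plan $\hat\sigma$ with $c_{\hat\sigma}\le1.1c_\sigma$ and
$$\pm p_{\hat\sigma}(b)\ \ge\ \pm p_\sigma(b)-\Big(\frac{\varrho}{50K}+0.01\Big)c_\sigma.\tag{12}$$

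*The test.* For each library plan from depth 0, decide whether $-Kc_{\hat\sigma}\le p_{\hat\sigma}\le c_{\hat\sigma}$ holds throughout its box.

If one of these tests fails, find a rational point $b$ in the box that violates
$$-0.9Kc_{\hat\sigma}\le p_{\hat\sigma}(b)\le0.9c_{\hat\sigma},$$
and return the violated inequality. Its coefficients are computed by the recursion above. By Lemma 9(ii), $F^*$ satisfies it with $0.6$ in place of $0.9$. Since $c_{\hat\sigma}\ge\beta/N$, it holds on a ball as claimed.

If all tests succeed, (12) with both signs gives $\varrho\le1.1K+\varrho/(50K)+0.01$, so $\varrho\le2K$. Applying (12) again gives $p_\sigma(b)\le1.2c_\sigma$ for all $\sigma$ and $b$. Hence $F$ is sound. $\square$

**Algorithm 1.**

1. Normalize the model, and construct the grid $\mathcal X$ and the labels.
2. Compute every price $c(q,u)$ by linear programming.
3. For $v=0,\epsilon,2\epsilon,\dots$, run the ellipsoid method on the coefficients of $F$ for polynomially many iterations. Use the coefficient bound of Lemma 8, enlarged by 1, the inequality $\Phi(F)\le v$, and the procedure of Lemma 11.
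4. Return the first $v$ for which some $F$ passes all three tests.

*Proof of Theorem 1:* We evaluate $\Phi$ to within $\nu$. Suppose that all the cuts hold on a ball of radius $2^{-Q^{O(1)}}$ inside the initial region. Then the ellipsoid method reaches an accepted point in polynomially many iterations (Grötschel, Lovász, & Schrijver, 1988).

By Lemmas 9(ii) and 11, this happens whenever $v\ge V(s_0,b_0)+5\epsilon$. By Lemma 9(i), it cannot happen when $v<V(s_0,b_0)-4\epsilon$. So the output is within $6\epsilon$ of $V(s_0,b_0)$, and the time is $Q^{O(1)}$. Undo the normalization and rescale $\epsilon$. $\square$

## 5. Stochastic Shortest-Path Problems

Now let $\alpha=1$. Suppose that there is a set of target states that is closed under transitions and has cost zero, and that all other costs lie in $[g_{\min},\|g\|]$ with $g_{\min}>0$. In such problems the optimal cost can be enormous compared with the size of the model (Chatterjee, Chmelík, Gupta, & Kanodia, 2016), so the dependence on it matters.

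**Corollary 12.** *Fix $k$ and $n$. Suppose that (F) holds, that (K) holds with $\alpha=1$, and that a given $B\ge g_{\min}$ bounds the optimal cost from every visible state and belief. Then $J^*$ can be computed to within $\epsilon B$ in time polynomial in the input length, $\log B$, $\tau$, $\kappa$, $\|g\|/g_{\min}$ and $1/\epsilon$.*

*Proof:* Choose $\alpha$ with $1-\alpha=\epsilon g_{\min}/B$, and let $J_\alpha$ be the optimal discounted cost. Clearly $J_\alpha\le J^*$.

Follow a policy that attains $J_\alpha$. After each step, with probability $1-\alpha$, change to a near-optimal undiscounted policy. The expected cost before the change is $J_\alpha$. By homogeneity, the cost after it is at most $B$ times the probability of being outside the target set at that time, up to an arbitrarily small error. This probability is at most $(1-\alpha)J_\alpha/g_{\min}$. Hence $J^*\le(1+\epsilon)J_\alpha$.

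Theorem 1 with accuracy $\epsilon^2g_{\min}/\|g\|$ computes $J_\alpha$ to within $\epsilon B$. Rescale $\epsilon$. $\square$

## 6. Conclusions

For a fixed number of hidden states, and under (F) and (K), the optimal cost can be approximated in time polynomial in $\log H$, $\tau$, $\kappa$, $1/\epsilon$ and the size of the model. This is an exponential improvement in $H$ over every interpolating grid. The savings come from using polynomials for the slow belief, and from adapting the partition of belief space to the differences between plans.

The result has three limitations. First, the algorithm returns the optimal cost and not a policy. The function $F$ satisfies only one side of Bellman's equation, so we have no guarantee for its greedy policy. Second, the degree of the polynomial running time is large and grows with $k$ and $n$. Third, the time is polynomial in $\tau$ and $\kappa$ rather than in their logarithms, so hidden variables on many nested time scales are not covered.

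We have not been able to remove the last restriction. Whether every POMDP with a fixed number of states can be approximated in time polynomial in $\log H$ is the natural next question.

## References

Agarwal, P., Har-Peled, S., & Varadarajan, K. (2004). Approximating extent measures of points. *Journal of the ACM*, 51(4).

Ahmadi, A., Jungers, R., Parrilo, P., & Roozbehani, M. (2014). Joint spectral radius and path-complete graph Lyapunov functions. *SIAM Journal on Control and Optimization*, 52(1).

Asadi, A., Chatterjee, K., & Lurie, D. (2026). The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry* (2nd ed.). Springer.

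Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85.

Bonet, B. (2002). An $\epsilon$-optimal grid-based algorithm for partially observable Markov decision processes. *Proc. ICML*.

Bonet, B. (n.d.). New grid-based algorithms for partially observable Markov decision processes: Theory and practice. Manuscript, UCLA.

Bordais, B., & Raskin, J.-F. (2026). Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Cassandra, A., Littman, M., & Zhang, N. (1997). Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. *Proc. UAI*.

Chatterjee, K., Chmelík, M., Gupta, R., & Kanodia, A. (2016). Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, 234.

Chatterjee, K., Chmelík, M., Karkhanis, D., Novotný, P., & Royer, A. (2020). Multiple-environment Markov decision processes: Efficient analysis and applications. *Proc. ICAPS*.

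Chatterjee, K., Lurie, D., Saona, R., & Ziliotto, B. (2026). Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

Even-Dar, E., Kakade, S., & Mansour, Y. (2005). Planning in POMDPs using multiplicity automata. *Proc. UAI*.

Fijalkow, N., Ghosh, A., Kniazev, R., Pérez, G., & Vandenhove, P. (2026). Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473.

Golowich, N., Moitra, A., & Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hellman, M., & Cover, T. (1970). Learning with finite memory. *Annals of Mathematical Statistics*, 41(3).

Kara, A., & Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23.

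Krylov, N. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117.

Lovejoy, W. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1).

Schweitzer, P., & Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110(2).

Solan, E. (2003). Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16(4).

Sondik, E. (1978). The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research*, 26(2).
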